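\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\W}{W_{\tau,x}}
\DeclareMathOperator{\sign}{sign}

\title{On the Radii of Cells in Gaussian Spherical Tessellations: A Proof by Counting Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the tessellation of the unit sphere in $\R^d$ by $M$ Gaussian hyperplanes through the origin. Lybrand, Ma, and Saab proved that, with high probability, an explicit subset of about $d\log(d)\log(M)$ of these hyperplanes confines a given point to a cell of radius $O(d\log(d)\log(M)/M)$. We give a short and elementary proof of their theorem. It consists of a Chernoff bound for the size of the subset and one union bound over the possible vertices of the cell, and it uses no nets and no random matrix estimates. The proof also removes both logarithms: $O(d)$ hyperplanes give radius $O(d/M)$. We then deduce the version that holds for all points of the sphere at once, with $\log(M/d)$ in place of $\log(d)\log(M)$.
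\end{abstract}

\section{Introduction}
\noindent
Take $M$ hyperplanes through the origin of $\R^d$ whose normals are in general position, meaning that every $d$ of them are linearly independent. The hyperplanes cut the sphere $S^{d-1}$ into cells, and a cell is specified by saying on which side of each hyperplane it lies. When $M$ is large compared with $d$, very few of the $2^M$ possible specifications occur. By a theorem of Schl\"afli (see \cite{SW}), there are only
\begin{align*}
 2\sum_{i=0}^{d-1}\binom{M-1}{i}
\end{align*}
cells. Moreover, most hyperplanes are irrelevant to a typical cell. Cover and Efron \cite{CE} computed the average number of faces of a cell, and it tends to $2(d-1)$ as $M\to\infty$. One may therefore hope to locate a point $x$ almost as accurately with about $d$ well-chosen hyperplanes as with all $M$.

Lybrand, Ma, and Saab \cite{LMS} confirmed this for Gaussian normals, up to logarithmic factors. They keep the hyperplanes whose normals have a small negative inner product with $x$, together with an auxiliary set of hyperplanes chosen in advance. Their main theorem says that, with high probability, on the order of $d\log(d)\log(M)$ hyperplanes are kept, and the cell that these form around $x$ has radius $O(d\log(d)\log(M)/M)$.

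Our aim is a simpler proof of that theorem. The difficulty is that infinitely many points far from $x$ must be excluded from the cell simultaneously. We avoid it by noting that a small spherical cap is convex, so that only the vertices of the cell need to be examined. There are finitely many candidates for a vertex, and each depends on just $d-1$ of the hyperplanes. We treat a fixed $x$ in Section~\ref{sec:results} and all $x$ together in Section~\ref{sec:uniform}.

\section{Background and connections}
\noindent
In one-bit quantization, a signal $x$ is recorded through the signs of $M$ linear measurements, and the radius of its cell is the largest error that a reconstruction consistent with those signs can have. Goyal, Vetterli, and Thao \cite{GVT} showed that the error in reconstructing from quantized frame coefficients cannot decay faster than $1/M$. Upper bounds for all cells of a Gaussian tessellation were obtained with nets by Jacques et al.\ \cite{JLBB} and by Bilyk and Lacey \cite{BL}. In the dual language of linear classification, the cell of $x$ is the set of classifiers that agree with $x$ on a sample. There, results of Balcan and Long \cite{BaL}, which also exploit the sample points of small margin, give the sharp order $d/M$ for fixed $x$. These bounds concern the cell formed by all $M$ hyperplanes, whereas the theorem of \cite{LMS} concerns the larger cell formed by the selected ones.

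The only proof of that theorem known to us is the original one. It applies \cite[Theorem~2]{JLBB} to the auxiliary hyperplanes to place the cell in a hemisphere. To each point $y$ it then attaches a matrix with truncated Gaussian rows, and bounds the least singular value of this matrix using a covariance computation, a sub-Gaussian norm estimate, Bernstein's inequality, and a net. A second net makes the bound uniform in $y$. Another possible route is suggested by work of Powell and Whitehouse \cite{PW} on measurements with uniform noise. They reduce the radius of a random polytope to the covering of a sphere by random caps, and then use either a net or the coverage theorem of B\"urgisser, Cucker, and Lotz \cite{BCL}. None of these tools is needed below. The only estimate we make about a point $y$ is that a Gaussian variable exceeds its standard deviation with constant probability.

The counting principle that we use is classical. Its closest relative is the union bound over potential facets of a random convex hull due to Dyer, F\"uredi, and McDiarmid \cite{DFM} (see also \cite[Lemma~3]{CTV}); our count of vertices is a polar, conic form of their argument. The same idea underlies random sampling in computational geometry \cite{Cl} and sample compression \cite{LW}. From \cite{LMS} we take the selection rule, the Chernoff estimate for the number of selected hyperplanes, and the observation that the selection does not affect the components of the normals orthogonal to $x$. Our contribution is to show that the vertex count replaces the rest of their proof.

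\section{Notation}
\noindent
Throughout, $M\geq d\geq 2$, $[M]=\{1,\dots,M\}$, and $\log$ is the natural logarithm. We write a vector $y\in\R^d$ as $(y_1,y_{[-1]})$ with $y_1\in\R$ and $y_{[-1]}\in\R^{d-1}$, and we set $e_1=(1,0,\dots,0)$. The letter $\gamma$ stands for a standard normal variable. We will use the numerical facts
\begin{align*}
 \P(0<\gamma<1)=0.341\ldots>\frac13,\qquad \P(\gamma<1)=0.841\ldots<e^{-1/6}.
\end{align*}

The normals $g^{(1)},\dots,g^{(M)}$ are independent with law $\Nc(0,d^{-1}I_d)$. Following \cite{LMS}, for $x\in S^{d-1}$ and $\tau>0$ we select the indices
\begin{align*}
 \W:=\{i\in[M]: -\tau<\langle g^{(i)},x\rangle<0\}.
\end{align*}
We say that $y$ \emph{agrees with $x$ on} a set $S\subset[M]$ if $\sign(\langle g^{(i)},y\rangle)=\sign(\langle g^{(i)},x\rangle)$ for every $i\in S$. The problem is to bound both $|\W|$ and the distance from $x$ to any unit vector that agrees with it on $\W$.

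\section{Results}\label{sec:results}
\noindent
It is no harder to treat a general threshold $\tau$, so we parametrize it by a number $k$ which is, up to a constant factor, the number of hyperplanes selected.

\begin{theorem}\label{thm:main}
Fix $x\in S^{d-1}$ and a real number $k$ with $400d\leq k\leq M$, and let $\tau=k/(M\sqrt d)$. With probability at least $1-3e^{-k/200}$, we have $k/6\leq|\W|\leq k$, and every $y\in S^{d-1}$ that agrees with $x$ on $\W$ satisfies
\begin{align*}
 \|x-y\|_2\leq \frac kM.
\end{align*}
\end{theorem}

\noindent
The choice $k=400d$ gives radius $O(d/M)$ from $O(d)$ hyperplanes. The choice $k=C_2d\log(d)\log(M)$ gives the main theorem of \cite{LMS}, with a smaller failure probability.

\begin{corollary}[{\cite[Theorem~IV.1]{LMS}}]\label{cor:LMS}
Let $C_1>0$ and $C_2\geq1200$ be constants, and suppose that $M/\log(M)\geq C_2d\log(d)$. Fix $x\in S^{d-1}$, let $V\subset[M]$ have at most $C_1d\log(d)$ elements, and set
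\begin{align*}
 L=d\log(d)\log(M),\qquad \tau=C_2\frac{\sqrt d\log(d)\log(M)}{M},\qquad S_{\tau,x}=\W\cup V.
\end{align*}
With probability at least $1-3e^{-L}\geq1-3e^{-d\log(d)}$, we have $C_3L\leq|S_{\tau,x}|\leq C_4L$, and every $y\in S^{d-1}$ that agrees with $x$ on $S_{\tau,x}$ satisfies
\begin{align*}
 \|x-y\|_2\leq\frac{C_5L}{\sqrt{M^2+L^2}}.
\end{align*}
Here $C_3=C_2/6$, $C_4=C_1+C_2$, and $C_5=\sqrt2\,C_2$.
\end{corollary}

The geometry behind Theorem~\ref{thm:main} is as follows. The selected hyperplanes pass so close to $x$ that each one cuts off any given point at distance more than $k/M$ with constant probability. If $m$ hyperplanes are selected, they have $2\binom m{d-1}$ crossing points on the sphere, and a distant crossing point belongs to the cell only if it survives the other $m-d+1$ hyperplanes. Once $m$ is a large multiple of $d$, it is unlikely that any of them does. Lemma~\ref{lem:size} estimates $m$, Lemma~\ref{lem:vertices} reduces the problem to the crossing points, and Lemma~\ref{lem:radius} carries out the count. In these lemmas $x$, $k$, and $\tau$ are as in Theorem~\ref{thm:main}, and
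\begin{align*}
 t:=\tau\sqrt d=k/M\leq1.
\end{align*}

\begin{lemma}\label{lem:size}
With probability at least $1-2e^{-k/24}$, we have $k/6\leq|\W|\leq k$.
\end{lemma}
\begin{proof}
The variable $|\W|$ is binomial with mean $\mu=M\,\P(0<\gamma<t)$. The normal density is less than $1/2$ and decreases on $[0,1]$, so its average over $[0,t]$ lies between $1/3$ and $1/2$. Hence $k/3\leq\mu\leq k/2$. Now apply the Chernoff bounds $\P(|\W|\leq\mu/2)\leq e^{-\mu/8}$ and $\P(|\W|\geq2\mu)\leq e^{-\mu/3}$ \cite[Theorems~4.4 and~4.5]{MU}.
\end{proof}

\noindent
The next statement is the textbook fact that a pointed polyhedral cone is generated by its edges. A proof is included in Section~\ref{sec:app}.

\begin{lemma}\label{lem:vertices}
Let $a_1,\dots,a_m\in\R^d$ be in general position, with $m\geq d$, and let $K=\{y\in\R^d:\langle a_i,y\rangle\leq0\text{ for all }i\}$. Call a unit vector in $K$ a \emph{vertex} if it is orthogonal to $d-1$ of the $a_i$. Then every point of $K$ is a non-negative combination of vertices.
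\end{lemma}

\begin{lemma}\label{lem:radius}
Condition on the set $\W$, and suppose that it has $m\geq d$ elements. Then, except with probability at most
\begin{align}\label{eq:count}
 2\binom{m}{d-1}e^{-(m-d+1)/6},
\end{align}
every $y\in S^{d-1}$ that agrees with $x$ on $\W$ satisfies $\|x-y\|_2\leq t$.
\end{lemma}
\begin{proof}
Rotate so that $x=e_1$. The conditioning then involves only the first coordinates of the normals. Thus the vectors $g^{(i)}$, $i\in\W$, remain independent, with $-\tau<g^{(i)}_1<0$ and $g^{(i)}_{[-1]}\sim\Nc(0,d^{-1}I_{d-1})$. They have densities, so they are almost surely in general position. Consider the convex cones
\begin{align*}
 K=\{y\in\R^d:\langle g^{(i)},y\rangle\leq0\text{ for all }i\in\W\},\qquad
 D=\{y\in\R^d:\|y_{[-1]}\|_2\leq ty_1\}.
\end{align*}
Every $y$ that agrees with $x$ on $\W$ lies in $K$. Every unit vector in $D$ makes an angle of at most $\arctan(t)\leq t$ with $x$, and so is within distance $t$ of $x$. It therefore suffices to bound the probability that $K\not\subset D$.

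First fix $y\notin D$ and $i\in\W$. We have $-g^{(i)}_1y_1<\|y_{[-1]}\|_2/\sqrt d$, because the left side is negative if $y_1<0$ and is at most $ty_1/\sqrt d$ otherwise. Hence
\begin{align}\label{eq:one}
 \P\big(\langle g^{(i)},y\rangle\leq0\big)
 \leq\P\Big(\langle g^{(i)}_{[-1]},y_{[-1]}\rangle<\|y_{[-1]}\|_2/\sqrt d\Big)
 \leq\P(\gamma<1)<e^{-1/6}.
\end{align}
(The middle probability is $0$ if $y_{[-1]}=0$ and equals $\P(\gamma<1)$ otherwise.)

If $K\not\subset D$, then by Lemma~\ref{lem:vertices} some vertex of $K$ lies outside the convex cone $D$. Each set $I\subset\W$ of size $d-1$ supplies two candidates for this vertex, namely the unit vectors orthogonal to $g^{(i)}$ for all $i\in I$. Given these $d-1$ normals, the candidates are fixed and the other $m-d+1$ normals are independent with unchanged laws. By \eqref{eq:one}, a candidate outside $D$ then belongs to $K$ with probability at most $e^{-(m-d+1)/6}$. Summing over the $2\binom m{d-1}$ candidates gives \eqref{eq:count}.
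\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the binomial theorem, $\binom m{d-1}12^{-(d-1)}\leq(1+1/12)^m\leq e^{m/12}$. So if $m\geq k/6$, then $m\geq d$ and \eqref{eq:count} is at most
\begin{align*}
 2\big(12e^{1/6}\big)^{d-1}e^{-m/12}\leq e^{3d-k/72}\leq e^{-k/200},
\end{align*}
where the last step uses $d\leq k/400$. By Lemmas~\ref{lem:size} and~\ref{lem:radius}, the total failure probability is at most $2e^{-k/24}+e^{-k/200}\leq3e^{-k/200}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LMS}]
Apply Theorem~\ref{thm:main} with $k=C_2L$, which satisfies $400d\leq1200\log^2(2)\,d\leq k\leq M$. In particular $\log(M)\geq1$, so $V$ adds at most $C_1L$ indices, and adding indices can only shrink the cell. Finally, $L\leq M$ gives $k/M\leq\sqrt2\,C_2L/\sqrt{M^2+L^2}$.
\end{proof}

\begin{remark}
The constants are left unspecified in \cite{LMS}, and our particular values are immaterial. Suppose that $C_2>0$ is arbitrary and that $M\geq C_0L$ for an arbitrary $C_0>0$. Since $\W$ grows with $\tau$, Theorem~\ref{thm:main} with $k=\min(C_0,C_2)L$ gives the radius bound and the lower bound on $|S_{\tau,x}|$. The upper bound follows from the Chernoff bound, as $k/3\leq\E|\W|\leq C_2L/2$. So Corollary~\ref{cor:LMS} holds with probability at least $1-4e^{-cL}$, where $c,C_3,C_4,C_5>0$ depend only on $C_0,C_1,C_2$. The requirement $k\geq400d$ excludes only finitely many pairs $(d,M)$, and for these the claim is vacuous when $c$ is small enough.
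\end{remark}

\section{Uniform Results}\label{sec:uniform}
\noindent
In \cite[Corollary~V.1]{LMS}, the bound is extended to all $x$ by means of a further net. We can again do without one. The set $\W$ changes only when $x$ crosses one of $2M$ affine hyperplanes, and this lets us replace $x$ by a point that depends on fewer than $d$ of the normals.

\begin{corollary}\label{cor:uniform}
Let $400d\log(2eM/d)\leq k\leq M$ and $\tau=k/(M\sqrt d)$. With probability at least $1-3e^{-k/500}$, the following holds for all $x\in S^{d-1}$: we have $k/7\leq|\W|\leq2k$, and every $y\in S^{d-1}$ that agrees with $x$ on $\W$ satisfies $\|x-y\|_2\leq2k/M$.
\end{corollary}
\begin{proof}
For $I\subset[M]$ with $|I|<d$ and $b\in\{-\tau,0\}^I$, let
\begin{align*}
 \Sigma_{I,b}=\{u\in S^{d-1}:\langle g^{(i)},u\rangle=b_i\text{ for all }i\in I\}.
\end{align*}
This is an affine section of the sphere, so if it is non-empty it is either path-connected or a pair of points. Call its lexicographically first and last points the \emph{anchors} of $(I,b)$. Every point of $\Sigma_{I,b}$ can be joined to an anchor by a path in $\Sigma_{I,b}$.

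An anchor $v$ of $(I,b)$ depends only on the normals indexed by $I$. Condition on these, and apply Theorem~\ref{thm:main} to $v$ and the other $M-|I|$ normals with the same $\tau$. The parameter is then $k'=k(M-|I|)/M$, and $k'\geq0.99k\geq400d$. Except with probability $3e^{-0.99k/200}$, we obtain
\begin{equation}\label{eq:anchor}
\begin{gathered}
 k/7\leq|W_{\tau,v}\setminus I|\leq k,\\
 \|v-z\|_2\leq k/M\quad\text{for every $z\in S^{d-1}$ that agrees with $v$ on $W_{\tau,v}\setminus I$.}
\end{gathered}
\end{equation}
There are at most $2\sum_{j<d}2^j\binom Mj\leq(2eM/d)^d\leq e^{k/400}$ choices of $I$, $b$, and $v$. Hence \eqref{eq:anchor} holds for all of them with probability at least $1-3e^{-k/500}$.

Call an index $i$ \emph{tight} at $u$ if $\langle g^{(i)},u\rangle\in\{-\tau,0\}$. Almost surely, no unit vector has $d$ tight indices. Indeed, for fixed $b\in\R^d$, a $d\times d$ Gaussian matrix $G$ satisfies $\|G^{-1}b\|_2=1$ with probability zero, because at most one positive multiple of any invertible matrix does so.

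Now take any $x\in S^{d-1}$. Let $I$ be its set of tight indices, let $b$ list the corresponding inner products, and walk from $x$ to an anchor inside $\Sigma_{I,b}$. If a new index becomes tight, stop at the first point where this happens, update $I$ and $b$, and start again from there. The set $I$ grows at each restart, so the walk ends at an anchor $v$ of the final pair $(I,b)$. No index outside this final $I$ was ever tight, and so by continuity
\begin{align*}
 \W\setminus I=W_{\tau,v}\setminus I.
\end{align*}
By \eqref{eq:anchor}, $k/7\leq|\W|\leq k+d\leq2k$. If $y\in S^{d-1}$ agrees with $x$ on $\W$, then both $x$ and $y$ agree with $v$ on $W_{\tau,v}\setminus I$. Both are therefore within $k/M$ of $v$, and $\|x-y\|_2\leq2k/M$.
\end{proof}

\noindent
Under the hypotheses of Corollary~\ref{cor:LMS}, we have $C_2L\geq800d\log(M)\geq400d\log(2eM/d)$. Taking $k=C_2L$ thus shows that Corollary~\ref{cor:LMS} holds for all $x$ simultaneously, after adjusting $C_3$, $C_4$, and $C_5$. This recovers \cite[Corollary~V.1]{LMS}.

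\begin{remark}
Lybrand, Ma, and Saab propose encoding $x$ by the selected indices and their signs, which makes the error decay root-exponentially in the number of bits. For fixed $x$, Theorem~\ref{thm:main} allows $k=400d$, and no signs need to be stored because they are all negative. With probability at least $1-3e^{-2d}$, the set $\W$ can then be written with $\lceil B\rceil$ bits, where $B=k\log_2(eM/k)$, and it determines $x$ to within $k/M=e\,2^{-B/(400d)}$. The error of this scheme therefore decays exponentially in the number of bits.
\end{remark}

\section{Appendix}\label{sec:app}
\begin{proof}[Proof of Lemma~\ref{lem:vertices}]
The argument is standard. Let $y\in K$ be non-zero and put $I=\{i:\langle a_i,y\rangle=0\}$. General position gives $|I|\leq d-1$, and we use downward induction on $|I|$. If $|I|=d-1$, then $y$ is a positive multiple of a vertex. Otherwise, choose a two-dimensional subspace $E$ that contains $y$ and is orthogonal to $a_i$ for all $i\in I$. The closed convex cone $K\cap E$ has $y$ in its interior relative to $E$, and it contains no line because the $a_i$ span $\R^d$. It is therefore a sector of angle less than $\pi$, and $y$ is the sum of two non-zero vectors on its boundary rays. Each of these is orthogonal to $a_i$ for all $i\in I$ and, being on the boundary, for at least one more index. The induction hypothesis applies to both.
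\end{proof}

\end{document}
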